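# Robust Least Squares with Obtuse Noise Lies Strictly between MAX DI-CUT and MAX CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of Binary Robust Least Squares (BRLS) with an obtuse noise propagation matrix, for which Zhou and Chen obtained the ratio $1/3$. We identify the best possible ratio, under the Unique Games Conjecture, as the integrality gap $\alpha_{\rm OB}$ of a semidefinite relaxation. We then prove unconditionally that
$$0.87446\le\alpha_{\rm DI}<\alpha_{\rm OB}\le 0.8777<\alpha_{\rm GW}=0.87856\ldots,$$
where $\alpha_{\rm DI}$ and $\alpha_{\rm GW}$ are the corresponding constants of MAX DI-CUT and MAX CUT, and the leftmost inequality is known. The upper bound comes from an explicit Gaussian instance. The strict lower bound combines the Lovász extension with reverse hypercontractivity. For linear BRLS, every ratio below $\alpha_{\rm OB}$ is attained within $O(\epsilon^{-2})$ projected gradient iterations.

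## 1 Introduction

Zhou and Chen [18] introduced the problem
$$\min_{x\in\mathcal X}\max_{y\in\{0,1\}^n}\Theta(x,y):=\frac12\|F(x)-Cy\|^2,\tag{BRLS}$$
where $\mathcal X$ is compact and convex, $F$ takes values in $\mathbb R^r$, and $C=(c_1,\dots,c_n)\in\mathbb R^{r\times n}$. They call $C$ *acute* if $c_i^\top c_j\ge0$ for all $i\ne j$, and *obtuse* if $c_i^\top c_j\le0$ for all $i\neq j$. These are exactly the cases in which $\Theta(x,\cdot)$ is supermodular and submodular, respectively. Obtuse matrices model noise sources that compete with each other, and they include the following examples.

**1. Uncertain binary labels.** If $C$ is diagonal, the inner problem separates by coordinates.

**2. Undirected cuts.** Let $C$ have a row $(\mathbf e_i-\mathbf e_j)^\top$ for each arc $(i,j)$ of a directed graph. If $F(x)=\mathbf 0$, then $2\Theta(x,y)$ counts the arcs with $y_i\neq y_j$.

**3. Directed cuts.** For the same $C$ and $F(x)=-\frac12\mathbf 1$, the quantity $\Theta(x,y)-r/8$ counts the arcs with $(y_i,y_j)=(1,0)$.

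We use the solution concept of [18], which builds on [1].

**Definition 1.1.** A pair $(x^*,y^*)$ is a *$(\gamma,\epsilon)$-approximate minimax point* of BRLS if
$$\gamma\max_y\Theta(x^*,y)\le\Theta(x^*,y^*)\le\frac1\gamma\min_x\max_y\Theta(x,y)+\epsilon .$$

Examples 2 and 3 differ only in the residual $F(x)$. This suggests our question: *what is the best achievable $\gamma$ for obtuse $C$, and does the residual affect it?*

In the other two regimes of [18] the residual costs nothing. For acute $C$, the inner problem is always solvable in polynomial time. For general $C$, the residual can be appended as one more column, and the threshold is $2/\pi$ with or without it [6, 14]. Appending a column, however, can destroy obtuseness.

For obtuse $C$, Zhou and Chen obtain $\gamma=1/3$ from the double greedy algorithm of [7], and their oracle for general $C$ gives any $\gamma<2/\pi$. Better bounds are implicit in the literature. A nonnegative submodular quadratic on the Boolean cube is a nonnegative combination of directed cuts and unary terms; see [2, 9] for recent treatments. This leads to the MAX DI-CUT ratio $\alpha_{\rm DI}$, which Brakensiek, Huang, Potechin and Zwick [5] located between $0.87446$ and $0.87461$. In the other direction, Example 2 and [12] exclude ratios above the Goemans–Williamson constant $\alpha_{\rm GW}$ under the Unique Games Conjecture (UGC). We show that neither bound is tight.

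Our contributions are the following.

1. We prove $\alpha_{\rm OB}\le0.8777$ (Theorem 3.2). When the centered residual is orthogonal to the range of $C$, the threshold is exactly $\alpha_{\rm GW}$. So the residual makes the obtuse problem strictly harder.
2. We prove $\alpha_{\rm OB}>\alpha_{\rm DI}$ (Theorem 4.5). Since neither constant is known exactly, the proof takes an arbitrary optimal rounding for MAX DI-CUT and improves it. The margin obtained is extremely small.
3. For affine $F$, we compute $(\alpha_{\rm OB}-\eta,\epsilon)$-approximate minimax points for every fixed $\eta>0$, and show that the ratio $\alpha_{\rm OB}+\eta$ is NP-hard under UGC (Theorem 5.2). This step applies the general theorems of Raghavendra [16] and Raghavendra and Steurer [17].

UGC is used only in the hardness statements, and a proof of it has appeared in the recent preprint [15]. The only computer-assisted input is the bound $\alpha_{\rm DI}\ge0.87446$ of [5].

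Section 2 decomposes the inner objective and defines the relaxation. Sections 3 and 4 prove the two separations. Section 5 returns to the minimax problem, and Section 6 concludes.

## Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$-th unit vector, and $1[\cdot]$ for an indicator. Two standard Gaussian vectors, or two uniform points of $\{\pm1\}^d$, are *$\rho$-correlated* if their coordinate pairs are independent and each pair has correlation $\rho$. In the Gaussian case the two vectors are jointly Gaussian. Expectation over such a pair is denoted by $\mathbb E_\rho$.

## 2 Structural Properties of the Obtuse Inner Problem

In this section, we express the inner problem as a constraint satisfaction problem with two variables per term. With $s=2y-\mathbf 1\in\{\pm1\}^n$ and the centered residual $u=C\mathbf 1-2F(x)$, we have
$$8\,\Theta(x,y)=\|u+Cs\|^2 .$$

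### 2.1 Decomposition into Squares of Two Variables

**Definition 2.1.** An *obtuse instance* is a finite sum
$$f(s)=\sum_e w_e\,\ell_e(s)^2,\qquad \ell_e(s)=\beta_e+a_es_{i_e}-b_es_{j_e},$$
with $w_e,a_e,b_e\ge0$ and $\beta_e\in\mathbb R$. If $i_e=j_e$, we write the term so that $a_eb_e=0$. We set ${\rm OPT}(f)=\max_{s\in\{\pm1\}^n}f(s)$.

Averaging $f$ over the cube gives
$$\sum_e w_e(\beta_e^2+a_e^2+b_e^2)\le {\rm OPT}(f).\tag{1}$$
The next proposition rests on the classical scaled diagonal dominance of symmetric M-matrices; see [3].

**Proposition 2.2.** *If $C$ is obtuse, then $\|u+Cs\|^2$ can be written as an obtuse instance, in polynomial time for rational data. Conversely, every obtuse instance equals $\|u+Cs\|^2$ for some $u$ and some obtuse $C$. For a rational instance, rational $u$ and $C$ can be found in polynomial time.*

*Proof.* Let $H=C^\top C$. By the Perron–Frobenius theorem, each irreducible diagonal block of $H$ has a positive eigenvector, and its eigenvalue is nonnegative because $H\succeq0$. Hence the linear system $Hg\ge\mathbf 0$, $g\ge\mathbf 1$ has a solution. Comparing coefficients shows that, for all $t\in\mathbb R^n$,
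$$t^\top Ht=\sum_{i<j}(-H_{ij})g_ig_j\Big(\frac{t_i}{g_i}-\frac{t_j}{g_j}\Big)^2+\sum_i\frac{(Hg)_i}{g_i}\,t_i^2 .\tag{2}$$
Write $u=Ch+u'$ with $C^\top u'=\mathbf 0$. Then $\|u+Cs\|^2=\|u'\|^2+(s+h)^\top H(s+h)$, and (2) with $t=s+h$ gives the required form.

Conversely, take the functions $\sqrt{w_e}\,\ell_e(s)$ as the rows of $u+Cs$. Each row contributes a nonpositive amount to every $c_i^\top c_j$ with $i\ne j$. To keep the data rational, first split each weight $k/l=kl/l^2$ into rational squares, using the binary expansion of $kl$. ∎

### 2.2 The Semidefinite Relaxation

For unit vectors $v=(v_0,v_1,\dots,v_n)$ and $\omega,\omega'\in\{\pm1\}$, define
$$m_i=v_0^\top v_i,\qquad p_i(\omega)=\frac{1+\omega m_i}2,\qquad \mu_{ij}(\omega,\omega')=\frac{1+\omega m_i+\omega'm_j+\omega\omega'\,v_i^\top v_j}{4}.$$
The pair $(i,j)$ is *admissible* if $\mu_{ij}\ge0$. In that case $\mu_{ij}$ is a probability distribution with marginals $p_i$ and $p_j$.

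Let $f=\sum_ef_e(s_{i_e},s_{j_e})$ be a sum of nonnegative terms. We call $v$ *feasible* if every pair $(i_e,j_e)$ is admissible, and then write
$$\mu_e=\mu_{i_ej_e},\qquad {\rm val}(v)=\sum_e\mathbb E_{\mu_e}f_e .$$
The maximum of ${\rm val}(v)$ over feasible $v$ is the value ${\rm SDP}(f)\ge{\rm OPT}(f)$ of the basic semidefinite relaxation [5, 16].

**Definition 2.3.** The constant $\alpha_{\rm OB}$ is the infimum of ${\rm OPT}(f)/{\rm SDP}(f)$ over nonzero obtuse instances. The constant $\alpha_{\rm DI}$ is the same infimum over nonzero instances with terms $w_e\,1[s_{i_e}=1,\,s_{j_e}=-1]$.

We need two known rounding results.

**Theorem 2.4** ([11], [5, Theorem 1.3]). *A random hyperplane separates unit vectors $v_i,v_j$ with probability at least $\alpha_{\rm GW}(1-v_i^\top v_j)/2$, where $0.87856<\alpha_{\rm GW}<0.87857$. Moreover, $\alpha_{\rm DI}\ge0.87446$.*

**Remark 2.5 (The Centered Case).** If $C^\top u=\mathbf 0$, we may take $h=\mathbf 0$ in Proposition 2.2. Since $(as_i-bs_j)^2=(a-b)^2+4ab\,1[s_i\ne s_j]$, the objective is then a weighted cut plus a nonnegative constant. By [11], Example 2 and [12], the threshold of this case is exactly $\alpha_{\rm GW}$ under UGC.

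## 3 Separation from MAX CUT

In this section, we construct obtuse instances whose gap is below $\alpha_{\rm GW}$. We borrow the pattern of two opposite biases and three types of terms from the MAX DI-CUT construction in [5, Section 3]. The discretization follows [10].

For measurable $g_+,g_-:\mathbb R^d\to\{\pm1\}$ and Gaussian $X,Y$, let
$$V(g_+,g_-)=\frac18\sum_{\pm}\mathbb E_{-5/7}\big(g_\pm(X)-g_\pm(Y)\big)^2+\frac14\,\mathbb E_{-2/3}\Big(\frac14+g_+(X)-g_-(Y)\Big)^2 .$$
This is an obtuse instance with a continuum of variables.

Put $S_\rho(g)=\mathbb E_\rho\, g(X)g(Y)$. Borell's theorem [4] states that among $\pm1$-valued functions with a given mean, a halfspace ${\rm sign}(t-X_1)$ maximizes $S_\rho$ for $\rho>0$ and minimizes it for $\rho<0$.

**Lemma 3.1.** *For all $d$ and all $g_+,g_-$, we have $V(g_+,g_-)\le1.51717$.*

*Proof.* Let $g=g_+$ and $h(X)=-g_-(-X)$. For $s,s'\in\{\pm1\}$,
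$$\frac14\Big(\frac14+s-s'\Big)^2=\frac1{64}+\frac{s-s'}8+\frac{1-ss'}2 .\tag{3}$$
Therefore
$$V=\frac{65}{64}-\frac{S_{-5/7}(g)+S_{-5/7}(h)}4+\frac{\mathbb Eg+\mathbb Eh}8+\frac12\,\mathbb E_{2/3}\,g(X)h(Y).$$
The quadratic form $S_{2/3}$ is positive semidefinite, so the last expectation is at most $\frac12(S_{2/3}(g)+S_{2/3}(h))$. Thus $V\le\frac12(J(g)+J(h))$, where
$$J(g)=\frac{65}{64}+\frac{S_{2/3}(g)-S_{-5/7}(g)}2+\frac{\mathbb Eg}4 .$$
By Borell's theorem, it suffices to bound $J$ for $g={\rm sign}(t-X_1)$ with $t\in[-\infty,\infty]$.

For such $g$, the standard derivative formula for bivariate normal probabilities reads
$$\frac{d}{d\rho}S_\rho(g)=\frac{2}{\pi\sqrt{1-\rho^2}}\,e^{-t^2/(1+\rho)} .$$
Integrating and substituting $\rho=(1-\theta^2)/(1+\theta^2)$, we obtain
$$J(g)=\frac{65}{64}+I(t^2)+\frac{\mathbb Eg}4,\qquad I(z)=\frac2\pi\int_{1/\sqrt5}^{\sqrt6}\frac{e^{-z(1+\theta^2)/2}}{1+\theta^2}\,d\theta .$$
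Here $I(0)=(\arcsin\frac23+\arcsin\frac57)/\pi<0.48553$. Since $\frac{65}{64}+0.48553+0.01601<1.51717$, it remains to prove
$$\frac{\mathbb Eg}4-\big(I(0)-I(t^2)\big)\le0.01601 .\tag{4}$$

The interval of integration has length greater than $0.637\pi$. The mean of $(1+\theta^2)/2$ over it is $\frac12+\frac16(6.2+\sqrt{1.2})<1.72$. Jensen's inequality gives $-I'(z)\ge0.637e^{-1.72z}$ for $z\ge0$, and hence
$$I(0)-I(z)\ge\frac{0.637}{1.72}\big(1-e^{-1.72z}\big)\ge0.637z-0.548z^2.\tag{5}$$

If $t\le0$, then $\mathbb Eg\le0$ and (4) holds. If $t\ge0.85$, the middle expression in (5) exceeds $0.26$ at $z=t^2$, and (4) holds again. If $0\le t\le0.85$, then $\mathbb Eg\le\sqrt{2/\pi}\,t$, so the left side of (4) is at most
$$\psi(t)=0.1995t-0.637t^2+0.548t^4 .$$
On $[0,\frac16]$ we have
$$\psi(t)\le0.1995t-0.6217t^2\le\frac{0.1995^2}{4\cdot0.6217}<0.01601 .$$
Finally, $\psi'$ is convex on $[0,\infty)$ and $\psi'(\frac16)<0$. So the maximum of $\psi$ on $[\frac16,0.85]$ is attained at an endpoint, and $\psi(0.85)<0$. This proves (4). ∎

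**Theorem 3.2.** $\alpha_{\rm OB}\le0.8777$.

*Proof.* Fix $m$ slightly below $\frac16$. For a unit vector $\xi\in\mathbb R^d$, let
$$v_{\pm,\xi}=\big(\pm m,\ \sqrt{1-m^2}\,\xi\big),\qquad v_0=(1,\mathbf 0).$$
Consider two kinds of pairs.

- If the signs agree and $\xi^\top\xi'=-\frac57$, the smallest entry of $\mu$ is $(1-m)(1-6m)/14>0$. The inner product of the two vectors tends to $-\frac23$ as $m\uparrow\frac16$.
- If the signs differ and $\xi^\top\xi'=-\frac23$, the smallest entry of $\mu$ is $(1-m^2)/12>0$. The inner product tends to $-\frac{73}{108}$.

Both kinds remain admissible under small changes of $\xi^\top\xi'$.

Let $\zeta>0$ be small. Choose $d$ so large that, for both values of $\rho$, the cosine of the angle between $X$ and $Y$ is within $\zeta$ of $\rho$ with probability at least $1-\zeta$. Partition the unit sphere into finitely many measurable cells of diameter at most $\zeta$, and pick a representative in each. Restricting $V$ to functions that depend only on the cell of $X/\|X\|$ gives a finite obtuse instance.

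Delete the terms whose representatives have inner product farther than $3\zeta$ from the corresponding $\rho$. This removes probability at most $\zeta$ from each expectation. The terms are nonnegative, so the remaining instance has ${\rm OPT}\le1.51717$ by Lemma 3.1.

For small $\zeta$, the vectors $v_{\pm,\xi}$ at the representatives are feasible. By (3), as $\zeta\to0$ and then $m\uparrow\frac16$, their value tends to
$$\frac56+\frac1{64}+\frac1{24}+\frac{181}{216}=\frac{2987}{1728}.$$
The theorem follows from $0.8777\cdot\frac{2987}{1728}>1.51718$. ∎

## 4 Separation from MAX DI-CUT

In this section, we write $\alpha=\alpha_{\rm DI}$. We first show that a rounding for MAX DI-CUT achieves ratio $\alpha$ on an obtuse instance with an explicit surplus. If this surplus is tiny, the instance nearly splits into a MAX CUT part and a part on which the relaxation is close to integral. A second rounding then does well on both parts.

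### 4.1 Covering Distributions and the Lovász Extension

**Definition 4.1.** A distribution $P$ on $\{\pm1\}^n$ *covers* the unit vectors $v$ if
$$P(s_i=1,\,s_j=-1)\ge\alpha\,\mu_{ij}(1,-1)$$
for every admissible ordered pair $(i,j)$, and
$$\sigma_i(\omega):=P(s_i=\omega)-\alpha\,p_i(\omega)\ge0$$
for all $i$ and $\omega$. Note that $\sigma_i(1)+\sigma_i(-1)=1-\alpha$.

Such distributions exist by a standard duality argument, as in [8].

**Lemma 4.2.** *Every finite family of unit vectors has a covering distribution.*

*Proof.* Add two variables with vectors $v_0$ and $-v_0$. Any nonnegative weights on the admissible ordered pairs define a MAX DI-CUT instance for which the vectors are feasible. Hence some assignment $s$ satisfies
$$\sum_{(i,j)} w_{ij}\big(1[s_i=1,s_j=-1]-\alpha\mu_{ij}(1,-1)\big)\ge0 .$$
By the minimax theorem, a single distribution satisfies the first condition for all admissible pairs.

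If $v_j=-v_0$, then $(i,j)$ is admissible and $\mu_{ij}(1,-1)=p_i(1)$. If $v_j=v_0$, then $(j,i)$ is admissible and $\mu_{ji}(1,-1)=p_i(-1)$. These pairs give the second condition. Now discard the added variables. ∎

**Lemma 4.3.** *Let $v$ be feasible for an obtuse instance $f$, and let $P$ cover $v$. Define $z^t\in\{\pm1\}^n$ by $z^t_i=1$ if and only if $\sigma_i(1)>t$. Then*
$$\mathbb E_Pf\ge\alpha\,{\rm val}(v)+\int_0^{1-\alpha}f(z^t)\,dt.\tag{6}$$

*Proof.* Consider one term $\ell=\beta+as_i-bs_j$. Let $Q$ be the law of $(s_i,s_j)$ under $P$, minus $\alpha\mu_{ij}$. Let $\Pi$ be the image of Lebesgue measure on $[0,1-\alpha]$ under $t\mapsto(z_i^t,z_j^t)$. Both have total mass $1-\alpha$ and marginals $\sigma_i,\sigma_j$, so they agree on affine functions.

The numbers $Q(1,-1)$ and $Q(-1,1)$ are nonnegative and differ by $\sigma_i(1)-\sigma_j(1)$. Thus
$$Q(s_i\ne s_j)\ge|\sigma_i(1)-\sigma_j(1)|=\Pi(s_i\ne s_j).$$
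On the cube, $\ell^2$ is an affine function plus $4ab\,1[s_i\ne s_j]$, and $ab\ge0$. Hence $\int\ell^2dQ\ge\int\ell^2d\Pi$. Summing over the terms gives (6). ∎

The integral in (6) is $1-\alpha$ times the Lovász extension of $f$ at the point with coordinates $\sigma_i(1)/(1-\alpha)$. Since $f\ge0$, Lemmas 4.2 and 4.3 and Theorem 3.2 already give
$$\alpha\le\alpha_{\rm OB}\le0.8777.\tag{7}$$

### 4.2 Covering Distributions with Positive Surplus

The next lemma shows that $\sigma_i(\omega)$ can be kept away from zero unless $p_i(\omega)$ is close to $0$ or $1$. We use the reverse hypercontractive inequality of [13] in the following form. If $A,B\subseteq\{\pm1\}^d$ have uniform measures $|A|,|B|\ge\nu$, and $\xi,\xi'$ are $\rho$-correlated with $|\rho|<1$, then
$$\Pr[\xi\in A,\ \xi'\in B]\ge\nu^{2/(1-|\rho|)}.\tag{8}$$
The case $\rho<0$ follows from the case $\rho>0$ by replacing $B$ with $-B$. We fix
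$$\delta=10^{-8},\qquad\nu=\delta/2,\qquad\tau=\nu^{1+4/\nu}.$$

**Lemma 4.4.** *Every finite family $v$ of unit vectors has a covering distribution such that $\sigma_i(\omega)\ge\tau$ whenever $\delta\le p_i(\omega)\le0.927$.*

*Proof.* **An enlarged family.** Write $v_i=m_iv_0+\sqrt{1-m_i^2}\,v_i^\perp$, where $v_i^\perp$ is a unit vector orthogonal to $v_0$. For $i\in[n]$, $\xi\in\{\pm1\}^d$ and $m\in\{m_i,\,-m_i-2\nu,\,-m_i+2\nu\}\cap[-1,1]$, introduce a variable $(i,m,\xi)$ with vector
$$\Big(m,\ \sqrt{1-m^2}\;v_i^\perp\otimes\xi/\sqrt d\Big).$$
The distinguished vector of this family is $(1,\mathbf 0)$. Let $S$ be a random assignment whose law covers the family.

For each fixed $\xi$, the variables $(i,m_i,\xi)$ reproduce all inner products of $v$. So the law $P_d$ of $(S(i,m_i,\xi))_{i\in[n]}$, with $\xi$ uniform and independent of $S$, covers $v$.

Fix $i$ and $\omega$ with $p:=p_i(\omega)\in[\delta,0.927]$, and let $\sigma$ be the value of $\sigma_i(\omega)$ under $P_d$. We show that $\sigma\ge\tau-o(1)$ as $d\to\infty$. Any limit point of the $P_d$ then proves the lemma.

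Put $q=p$ if $p<0.073$, and $q=1-p-\nu$ otherwise. In both cases $q>0$ and $p+q\le1-\nu$. For $\kappa\in\{p,q\}$, define the random set
$$A_\kappa=\{\xi:\ S(i,\omega(2\kappa-1),\xi)=\omega\}.$$
The variables used here belong to the enlarged family, and their vectors give the value $\omega$ marginal probability $\kappa$. Hence $\mathbb E|A_\kappa|\ge\alpha\kappa$, and $\mathbb E|A_p|=\alpha p+\sigma$.

**Negatively correlated pairs.** For $\kappa,\kappa'\in\{p,q\}$, let $\rho^*\in[-1,0)$ be the least possible correlation of two events with probabilities $\kappa$ and $\kappa'$. For the corresponding variables at $\xi$ and $\xi'$, the measure $\mu$ has these marginals and correlation $\xi^\top\xi'/d$. So the pair is admissible whenever $\xi^\top\xi'/d\in[\rho^*,0]$. At correlation $\rho^*$ we have $\mu(\omega,-\omega)=\min\{\kappa,1-\kappa'\}$.

Let $\xi,\xi'$ be $(\rho^*+d^{-1/3})$-correlated and independent of $S$. By Chebyshev's inequality, $\xi^\top\xi'/d\in[\rho^*,\rho^*+2d^{-1/3}]$ with probability $1-o(1)$. The covering property yields
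$$\Pr[\xi\in A_\kappa,\ \xi'\notin A_{\kappa'}]\ge\alpha\min\{\kappa,1-\kappa'\}-o(1).\tag{9}$$

**Both sets are large with positive probability.** Take $\kappa'=\kappa$ in (9) and add $\Pr[\xi'\in A_\kappa]\ge\alpha\kappa$. This gives
$$\Pr[\xi\in A_\kappa\text{ or }\xi'\in A_\kappa]\ge\alpha\min\{2\kappa,1\}-o(1).$$
Given $|A_\kappa|<\nu$, the event on the left has probability at most $2\nu$. Thus
$$\Pr[|A_\kappa|\ge\nu]\ge\alpha\min\{2\kappa,1\}-2\nu-o(1).\tag{10}$$

Let $E$ be the event that $|A_p|\ge\nu$ and $|A_q|\ge\nu$. If $p<0.073$, then $A_q=A_p$, and (10) gives $\Pr[E]\ge2\alpha\delta-2\nu-o(1)$. Otherwise,
$$\min\{2p,1\}+\min\{2q,1\}\ge1+2\min\{p,1-p\}-2\nu\ge1.146-2\nu .$$
Applying (10) to both sets and using $\alpha\ge0.874$, we then get
$$\Pr[E]\ge0.874\cdot1.146-1-6\nu-o(1)\ge0.0016-6\nu-o(1).$$
In both cases, $\Pr[E]\ge\nu-o(1)$.

**The surplus.** Now take $(\kappa,\kappa')=(p,q)$. Since $p+q\le1-\nu$,
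$$1-(\rho^*)^2=1-\frac{pq}{(1-p)(1-q)}=\frac{1-p-q}{(1-p)(1-q)}\ge\nu .$$
Hence $1-|\rho^*+d^{-1/3}|\ge\nu/2$ for large $d$. Applying (8) on the event $E$ gives
$$\Pr[\xi\in A_p,\ \xi'\in A_q]\ge\Pr[E]\,\nu^{4/\nu}\ge\tau-o(1).$$
On the other hand, $\min\{p,1-q\}=p$. So by (9) the same probability is at most $\mathbb E|A_p|-\alpha p+o(1)=\sigma+o(1)$. Thus $\sigma\ge\tau-o(1)$. ∎

### 4.3 The Second Rounding

**Theorem 4.5.** $\alpha_{\rm OB}\ge\alpha_{\rm DI}+10^{-9}\tau$.

*Proof.* Let $f=\sum_ew_e\ell_e^2$ be an obtuse instance with ${\rm SDP}(f)=1$, and let $v$ be optimal. We must show that ${\rm OPT}(f)\ge\alpha+10^{-9}\tau$. By (7), we may assume ${\rm OPT}(f)\le0.8778$.

Take $P$ from Lemma 4.4. Since $2\tau<1-\alpha$, inequality (6) gives
$$\int_0^\tau\big(f(z^t)+f(z^{1-\alpha-t})\big)\,dt\le{\rm OPT}(f)-\alpha .$$
So for some $t\in(0,\tau)$, the assignments $z^+=z^t$ and $z^-=z^{1-\alpha-t}$ satisfy $z^-\le z^+$ and
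$$\Delta:=f(z^+)+f(z^-)\le\frac{{\rm OPT}(f)-\alpha}{\tau}.\tag{11}$$
It suffices to prove $\Delta\ge10^{-9}$.

**Three kinds of variables.** Call $i$ *free* if $z_i^+=1$ and $z_i^-=-1$. Otherwise call $i$ *pinned*, and let $z_i=z_i^+=z_i^-$. A pinned variable has $\sigma_i(-z_i)\le t<\tau$. By Lemma 4.4, it is either *low*, meaning $p_i(-z_i)<\delta$, or *high*, meaning $p_i(-z_i)>0.927$.

Define a random assignment $R$ as follows.

- The free variables are rounded by a common random hyperplane.
- Each low variable is set to $z_i$.
- Each high variable is independently set to $-z_i$ with probability $0.93$, and to $z_i$ otherwise.

For a list $h=(h_e)$ of functions of $(s_{i_e},s_{j_e})$, consider the seminorms
$$\|h\|_\mu=\Big(\sum_ew_e\mathbb E_{\mu_e}h_e^2\Big)^{1/2},\qquad\|h\|_R=\Big(\sum_ew_e\mathbb E_Rh_e^2\Big)^{1/2}.$$
Then $\|\ell\|_\mu=1$ and $\|\ell\|_R^2\le{\rm OPT}(f)$.

**Splitting the instance.** For $\ell_e=\beta+as_i-bs_j$, let
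$$\ell_e'=\begin{cases}b(s_i-s_j)&\text{if $i$ and $j$ are both free},\\ a(s_i-z_i)-b(s_j-z_j)&\text{if both are pinned},\\ a(s_i-z_i)&\text{if only $i$ is pinned},\\ -b(s_j-z_j)&\text{if only $j$ is pinned}.\end{cases}$$
In the first case, $\ell_e-\ell_e'=\beta+(a-b)s_i$. In the other cases, $\ell_e-\ell'_e$ is $\ell_e$ with each pinned variable replaced by its value in $z$. In every case, $\ell_e-\ell_e'$ takes only the values $\ell_e(z^+)$ and $\ell_e(z^-)$. Therefore
$$\|\ell-\ell'\|_\mu\le\sqrt\Delta,\qquad\|\ell-\ell'\|_R\le\sqrt\Delta.\tag{12}$$

Obtain $\ell_e''$ from $\ell_e'$ by deleting the summands $a(s_i-z_i)$ and $-b(s_j-z_j)$ that belong to low variables. These vanish under $R$, and $\mathbb E_{\mu_e}(\ell_e'-\ell_e'')^2\le8\delta(a_e^2+b_e^2)$. By (1),
$$\|\ell'-\ell''\|_\mu\le\sqrt{8\delta},\qquad\|\ell'-\ell''\|_R=0.\tag{13}$$

**Rounding the split instance.** We claim that, for every $e$,
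$$\mathbb E_R(\ell_e'')^2\ge\alpha_{\rm GW}\,\mathbb E_{\mu_e}(\ell_e'')^2.\tag{14}$$
If both variables are free, this is Theorem 2.4. Otherwise $\ell_e''$ is a linear combination of at most two indicators $\chi_i=1[s_i=-z_i]$ of high variables. If at most one occurs, (14) holds with the factor $0.93$.

It remains to treat $\ell_e''=c\chi_i+c'\chi_j$ with $i\ne j$ and real $c,c'$. Here
$$\mathbb E_R(\ell_e'')^2=0.8649(c+c')^2+0.0651(c^2+c'^2).$$
Let $\lambda$ and $\lambda'$ be the $\mu_e$-probabilities that $(\chi_i,\chi_j)$ equals $(1,0)$ and $(0,1)$. Both lie in $[0,0.073]$, and
$$\mathbb E_{\mu_e}(\ell_e'')^2\le(1-\lambda-\lambda')(c+c')^2+\lambda c^2+\lambda'c'^2 .$$
The right side is affine in $(\lambda,\lambda')$. Checking the four corners of $[0,0.073]^2$ bounds it by
$$\max\big\{(c+c')^2,\ \ 0.927(c+c')^2+0.073(c^2+c'^2)\big\}.$$
Now $\mathbb E_R(\ell_e'')^2$ is at least $0.89$ times each of these two expressions. For the first, use $c^2+c'^2\ge\frac12(c+c')^2$. For the second, compare coefficients. This proves (14).

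**Combining the estimates.** By (12)–(14),
$$\sqrt{0.8778}\ge\|\ell\|_R\ge\sqrt{\alpha_{\rm GW}}\,\|\ell''\|_\mu-\sqrt\Delta\ge\sqrt{\alpha_{\rm GW}}-\sqrt{8\delta}-2\sqrt\Delta .$$
We have $\sqrt{\alpha_{\rm GW}}-\sqrt{0.8778}\ge\frac12(\alpha_{\rm GW}-0.8778)>3.8\cdot10^{-4}$ and $\sqrt{8\delta}<2.9\cdot10^{-4}$. Hence $\sqrt\Delta>4.5\cdot10^{-5}$, so $\Delta>10^{-9}$. By (11), the proof is complete. ∎

**Remark 4.6 (Ratios Relative to the Range).** Inequality (6) also gives
$${\rm OPT}(f)-\min f\ge\alpha_{\rm DI}\big({\rm SDP}(f)-\min f\big).$$
The constant here is optimal, because $(1+s_i-s_j)^2=1+8\cdot1[s_i=1,s_j=-1]$. So when values are measured from the minimum, the gap of the obtuse problem is exactly $\alpha_{\rm DI}$.

## 5 Approximate Minimax Points of Obtuse Linear BRLS

In this section, we convert the integrality gap into a computational threshold. We use the following general result.

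**Theorem 5.1** ([16, 17]). *Let $\Lambda$ be a finite set of nonzero functions $\{\pm1\}^2\to\mathbb Q_{\ge0}$. Consider maximizing a nonnegatively weighted sum of members of $\Lambda$ applied to pairs of variables, and let $\alpha(\Lambda)$ be the infimum of ${\rm OPT}/{\rm SDP}$ for this problem. For every $\eta>0$, a randomized polynomial-time algorithm achieves expected ratio $\alpha(\Lambda)-\eta$. Under UGC, achieving ratio $\alpha(\Lambda)+\eta$ is NP-hard.*

In [16, 17] the errors are additive, relative to the total weight. They imply the form above because a uniformly random assignment earns a constant fraction of that weight.

**Theorem 5.2.** *Assume that $F$ is affine and $C$ is obtuse, and fix a small $\eta>0$.*

1. *There is a randomized polynomial-time inner oracle with which the projected gradient algorithm of [18] returns, with high probability, an $(\alpha_{\rm OB}-\eta,\epsilon)$-approximate minimax point in $O(\epsilon^{-2})$ iterations.*
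2. *Under UGC, for every $\epsilon\ge0$, it is NP-hard to compute an $(\alpha_{\rm OB}+\eta,\epsilon)$-approximate minimax point.*

*In particular, a ratio strictly greater than $\alpha_{\rm DI}\ge0.87446$ is attainable, and every ratio greater than $0.8777$ is NP-hard under UGC.*

*Proof.* (1) Write the inner objective as an obtuse instance $f$ by Proposition 2.2. Rescale each nonzero term so that $\max\{|\beta_e|,a_e,b_e\}=1$. Then $\sum_ew_e\le{\rm OPT}(f)$ by inequality (1).

Round all $\beta_e,a_e,b_e$ to multiples of $1/N$. This changes each $\ell_e^2$ by at most $18/N$ on the cube, so it changes $f$ by at most $18\,{\rm OPT}(f)/N$. The rounded squares lie in a finite set $\Lambda_N$ with $\alpha(\Lambda_N)\ge\alpha_{\rm OB}$. For a large constant $N$, Theorem 5.1 thus gives expected ratio $\alpha_{\rm OB}-\eta/2$.

The ratio never exceeds $1$, so each run reaches $\gamma=\alpha_{\rm OB}-\eta$ with probability at least $\eta/2$. Keeping the best of repeated runs makes the failure probability exponentially small.

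Let $D$ be the diameter of $\mathcal X$, and let $L$ bound $\|\nabla_x\Theta\|$ on $\mathcal X\times\{0,1\}^n$. By [18, Lemma 3.6], the projected gradient algorithm with a $\gamma$-approximate oracle returns a $(\gamma,\epsilon)$-approximate minimax point after
$$K=\Big\lceil\Big(\frac{D^2+L^2}{2\gamma\epsilon}\Big)^2\Big\rceil$$
iterations. A union bound over its $K+1$ oracle calls proves the claim.

(2) Choose an obtuse instance with ${\rm OPT}/{\rm SDP}<\alpha_{\rm OB}+\eta/2$. Both values are continuous in the coefficients, so we may take these to be rational. The nonzero squares of this instance form a finite set $\Lambda$ with $\alpha(\Lambda)<\alpha_{\rm OB}+\eta/2$. By Theorem 5.1, it is NP-hard under UGC to achieve ratio $\alpha_{\rm OB}+\eta$ on instances built from $\Lambda$.

Each such instance is obtuse, so Proposition 2.2 writes it as $\|u+Cs\|^2$ with $C$ obtuse. Take $F$ to be the constant $\frac12(C\mathbf 1-u)$. By the first inequality in Definition 1.1, an $(\alpha_{\rm OB}+\eta,\epsilon)$-approximate minimax point yields an assignment $s=2y^*-\mathbf 1$ with that ratio.

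The final statement follows from Theorems 3.2 and 4.5. ∎

**Remark 5.3.** The hardness in Theorem 5.2 concerns the pair $(x^*,y^*)$ required by Definition 1.1, and makes no claim about computing $x^*$ alone. The oracle runs in polynomial time for fixed $\eta$, but the dependence on $\eta$ inherited from [17] is doubly exponential.

## 6 Conclusion

The approximation threshold of obtuse BRLS lies in $(0.87446,\,0.8777]$, strictly between those of MAX DI-CUT and MAX CUT. Both classical constants also occur in the model: $\alpha_{\rm GW}$ when the centered residual is orthogonal to the noise directions, and $\alpha_{\rm DI}$ when values are measured from the minimum. Among the acute, obtuse and general regimes, the obtuse one is the only one in which the residual changes the threshold. The exact value of $\alpha_{\rm OB}$ remains open, as does that of $\alpha_{\rm DI}$. A natural next step is an explicit rounding scheme that separates the two by a visible margin.
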